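# A Short Proof of Convexity for Delay-Constrained Deficit Round Robin Quanta

Claude

*Autonomous unpublished manuscript*

**Abstract**—Mukherjee, Kuri and Singh derived a modified delay bound for leaky-bucket flows sharing a constant-rate Deficit Round Robin (DRR) server. They proved that the positive real quanta for which this bound meets every deadline form a convex set. We give a shorter proof, based on one observation: along any line segment, the bound is either convex or monotone. The proof covers any number of flows and needs no derivatives, boundary curves or distinction between parameter regimes. We also determine exactly when the set is non-empty. Finally, we reprove the convergence of their two algorithms for maximizing the total quanta, assuming that the set is non-empty, no arrival rate exceeds the capacity, and each flow's burst plus the maximum residual deficit is positive.

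**Index Terms**—Deficit Round Robin, delay bounds, quasiconvexity, fixed-point iteration.

## I. Introduction and Related Work

Deficit Round Robin (DRR) [1] shares a link among several flows by granting each a fixed credit, its quantum, once per round. Large quanta reduce the switching between queues, but each flow then waits longer for its turn. When the flows have deadlines, the quanta must therefore be chosen jointly.

Worst-case delay bounds for DRR were obtained through network calculus by Boyer, Stea and Sofack [2] and improved by Tabatabaee and Le Boudec [3]. Mukherjee, Kuri and Singh [4] replaced the bound of [3] by a continuous upper bound and used it to study two questions:

- **Feasibility:** What is the shape of the set of real-valued quanta for which this bound meets all deadlines?
- **Optimization:** Which point of this set has the largest sum of quanta?

Their main theorem states that the set is convex, and theirs is the only earlier proof we know. It cuts the two-flow quadrant along the line where the bound changes formula and solves for a boundary curve on each side. It then finds the parameters for which the second curve is concave, compares the slope of that curve with the slope of the cutting line, and reassembles the pieces in two parameter regimes.

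We replace all of these steps by one elementary lemma (Lemma 2). The bound depends only on a flow's own quantum $x$ and the sum $s$ of the other quanta. On a line $s=\alpha x+\beta$, it is convex if $\beta\ge0$ and increasing if $\beta<0$. In both cases its maximum over a segment is attained at an endpoint, and the theorem follows.

Testing convexity of sublevel sets one line at a time is a standard device [5, Sec. 3.4], and our passage from two flows to $n$ flows is the one in [4]. Each smooth piece of the bound is a linear function plus a linear-fractional one, a class whose quasiconvexity was studied by Schaible [6]. Our proofs use no result from these works.

Sections II and III describe the model and the bound. Section IV treats non-emptiness and convexity. Section V revisits the algorithms of [4] under the additional assumptions stated there, and Section VI concludes.

## II. System Model

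### A. System Setup

We use the model of [4]. A server of capacity $c>0$ is shared by $n\ge2$ flows. Flow $i$ has burst $b_i\ge0$ and rate $r_i>0$, so it brings at most $b_i+r_i\tau$ units of data in any interval of length $\tau$.

### B. Scheduling: Deficit Round Robin (DRR)

The server visits the backlogged queues cyclically. A visit to queue $i$ adds the quantum $q_i$ to that queue's credit, and packets are sent as long as the credit covers them. A queue that remains backlogged keeps its unused credit, called the residual deficit, which is at most $L\ge0$.

### C. Delay Requirements

Flow $i$ has deadline $d_i$. The design variable is $q=(q_1,\dots,q_n)$. As in [4], the quanta are positive real numbers, and we write $q>0$.

## III. Delay Bound Analysis and Optimization Problem

Let $s_i=\sum_{j\ne i}q_j$ and $y^+=\max(y,0)$. The modified delay bound of [4] is

$$
\hat D_i=\frac{b_i+L}{c}\Big(1+\frac{s_i}{q_i}\Big)+\frac{s_i}{c}+\frac{(n-2)L}{c}+\Big(q_i\,\frac{r_i-c}{r_ic}+\frac{s_i}{c}\Big)^+ . \tag{1}
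$$

It is shown in [4] that $\hat D_i$ dominates the bound of [3]. That fact motivates (1), but our proofs use only the formula. The constraint sets are

$$
\mathcal D^i=\{q>0\mid \hat D_i\le d_i\},\qquad \mathcal D=\bigcap_{i=1}^n\mathcal D^i,
$$

and the optimization problem is

$$
\text{maximize }\sum_{i=1}^n q_i\quad\text{subject to } q\in\mathcal D. \tag{2}
$$

We collect the constants as

$$
B_i=b_i+L,\qquad \gamma_i=\frac{c}{r_i}-1,\qquad A_i=cd_i-b_i-(n-1)L .
$$

For $x,s>0$, write $t=s/x$ and define

$$
F_i(x,s)=B_it+s+(s-\gamma_ix)^+ . \tag{3}
$$

Taking out a factor $x$ gives a second form of the same function:

$$
F_i(x,s)=B_it+x\,\big[t+(t-\gamma_i)^+\big]. \tag{4}
$$

Multiplying (1) by $c$ shows that $c(\hat D_i-d_i)=F_i(q_i,s_i)-A_i$. Hence

$$
\mathcal D^i=\{q>0\mid F_i(q_i,s_i)\le A_i\}. \tag{5}
$$

## IV. Properties of the Constraint Set

### A. Condition for a Non-Empty Feasible Set

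A necessary condition for feasibility appears in [4]. The following condition is exact. It is needed only in Section V, and the convexity proof does not depend on it.

**Lemma 1.** *The set $\mathcal D$ is non-empty if and only if $A_i>0$ for every $i$ and*

$$
\sum_{i=1}^n m_i<1,\qquad\text{where } m_i=\frac{B_i}{A_i+B_i}=\frac{b_i+L}{cd_i-(n-2)L}.
$$

*Proof.* See Appendix A. ∎

### B. Convexity of the Feasible Set: Two-Flow Case

For $n=2$, the pair $(q_i,s_i)$ is simply the pair of quanta. The next lemma thus settles the two-flow case, and it is valid for every $n$.

**Lemma 2.** *On every line segment in the quadrant $x,s>0$, the function $F_i$ is convex or monotone. In particular, it attains its maximum over the segment at an endpoint.*

*Proof.* If $x$ is constant on the segment, then $F_i$ is increasing in $s$ by (3). Otherwise the segment lies on a line $s=\alpha x+\beta$, and along it

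$$
t=\alpha+\frac{\beta}{x}.
$$

If $\beta\ge0$, then $t$ is a convex function of $x$. Since $B_i\ge0$, and $s$ and $s-\gamma_ix$ are affine in $x$, all three terms of (3) are convex.

If $\beta<0$, then $t$ increases with $x$. The bracket in (4) is then positive and increasing in $x$, so $F_i$ is increasing in $x$. ∎

### C. Convexity of the Feasible Set: $n$-Flow Case

**Theorem 1** ([4, Theorem 1]). *For all $n\ge2$, $c>0$, $r_i>0$, $b_i\ge0$, $L\ge0$ and all deadlines $d_i$, each set $\mathcal D^i$ is convex. Hence the constraint set $\bigcap_{i=1}^n\mathcal D^i$ is convex.*

*Proof.* Let $q,q'\in\mathcal D^i$. The linear map $q\mapsto(q_i,s_i)$ takes the segment joining them to a segment, possibly a single point, in the quadrant $x,s>0$. By (5), $F_i\le A_i$ at both endpoints. By Lemma 2, the same inequality holds along the whole segment, so the segment from $q$ to $q'$ lies in $\mathcal D^i$. An intersection of convex sets is convex. ∎

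**Remark 1.** The slope comparison in [4, Appendix B] uses $r_i<c$. Lemma 2 places no restriction on $\gamma_i$, so Theorem 1 needs no relation between the rates and the capacity.

**Remark 2.** The monotone alternative in Lemma 2 cannot be dropped. If $B_i>0$ and $\gamma_i\ge1$, then $F_i(x,x-1)=B_i-B_i/x+x-1$ is strictly concave for $x>1$. Thus $\hat D_i$ has convex sublevel sets but is not in general a convex function.

## V. Optimization Problem

The remaining two theorems of [4] concern algorithms for (2), and both follow from monotonicity. In this section and in Appendices B and C we assume that

$$
\mathcal D\ne\emptyset,\qquad B_i>0,\qquad r_i\le c\qquad\text{for all } i. \tag{6}
$$

Write $\theta=\sum_jq_j$, and let $p=q_i/\theta\in(0,1)$ be the share of flow $i$. By (3), the constraint of this flow reads

$$
\theta\le\Theta_i(p):=\frac{A_i+B_i-B_i/p}{1-p+(1-cp/r_i)^+}. \tag{7}
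$$

The numerator is positive exactly when $p>m_i$, and it increases from $0$ to $A_i$ on $(m_i,1)$. The denominator is positive and decreasing, and it tends to $0$ as $p\to1$ because $r_i\le c$. Therefore $\Theta_i$ is a continuous increasing bijection from $(m_i,1)$ onto $(0,\infty)$.

Let $p_i$ be its inverse. Then (7) is equivalent to

$$
q_i\ge\theta\,p_i(\theta), \tag{8}
$$

with equality exactly when $\hat D_i=d_i$. As in [4], let $\Gamma$ be the sum of these smallest admissible quanta:

$$
\Gamma(\theta)=\theta\sum_{i=1}^n p_i(\theta).
$$

**Lemma 3.** *Under (6), $\Gamma$ has a unique fixed point $\theta^*>0$. Problem (2) has the unique solution $q_i^*=\theta^*p_i(\theta^*)$, at which every delay constraint is tight.*

*Proof.* See Appendix B. ∎

### A. Optimization: 2-Flow Case

Under (6) we have $\gamma_i\ge0$, so $F_i(x,s)$ increases continuously from $0$ to $\infty$ as $s$ runs over $(0,\infty)$. Let $H_i(x)$ be the unique $s>0$ with $F_i(x,s)=A_i$, and put $T=H_2\circ H_1$.

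**Theorem 2** (cf. [4, Theorem 2]). *Let $n=2$ and assume (6). For every $x_0>0$, the iteration $x_{k+1}=T(x_k)$ converges to $q_1^*$, the unique positive fixed point of $T$. Moreover, $q_2^*=H_1(q_1^*)$.*

*Proof.* See Appendix C. ∎

### B. Optimization: $n$-Flow Case

**Theorem 3** (cf. [4, Theorem 3]). *Under (6), $\Gamma$ is a bijection of $(0,\infty)$. For every $\theta_0>0$, the iteration $\theta_{k+1}=\Gamma^{-1}(\theta_k)$ converges to $\theta^*$.*

*Proof.* See Appendix C. ∎

## VI. Conclusion

The convexity theorem of [4] holds because the modified delay bound is convex or monotone on every segment. The two forms (3) and (4) of the bound make the two alternatives visible. We also obtained an exact feasibility test and, under (6), recovered the optimal quanta and the convergence of both algorithms. All of these results concern the bound (1) with real-valued quanta. The rounding of quanta to integers, left open in [4], is not addressed here.

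## Appendix

### A. Proof of Lemma 1

Replacing $q$ by $\varepsilon q$ leaves the first term of (4) unchanged and multiplies the second, which is positive, by $\varepsilon$. Hence $\mathcal D\neq\emptyset$ if and only if some $q>0$ satisfies $B_is_i/q_i<A_i$ for all $i$.

The $i$th inequality is equivalent to $A_i>0$ together with $q_i/\sum_jq_j>m_i$. The shares $q_i/\sum_jq_j$ range over all positive vectors with sum $1$. Since $m_i\ge0$, they can all exceed the corresponding $m_i$ exactly when $\sum_im_i<1$. ∎

### B. Proof of Lemma 3

The function $P(\theta)=\sum_ip_i(\theta)$ is continuous and strictly increasing. Its limits at $0$ and $\infty$ are $\sum_im_i<1$ and $n>1$. So $P(\theta^*)=1$ for exactly one $\theta^*>0$, which is the unique fixed point of $\Gamma(\theta)=\theta P(\theta)$.

The vector $q^*$ has sum $\theta^*$ and satisfies (8) with equality, so it is feasible and all its constraints are tight. If $q$ is any feasible vector with sum $\theta$, adding the inequalities (8) gives $P(\theta)\le1$, that is, $\theta\le\theta^*$. If $\theta=\theta^*$, each of these inequalities must be an equality, and so $q=q^*$. ∎

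### C. Proofs of Theorems 2 and 3

We use the usual monotone iteration argument, which also appears in [4] and in Yates's analysis of power control [7].

Let $R:(0,\infty)\to(0,\infty)$ be continuous and nondecreasing, with $R(x)>x$ for $x<x^*$ and $R(x)<x$ for $x>x^*$. Then $x^*$ is its only fixed point, and $R(x)$ always lies between $x$ and $x^*$. The iterates from any $x_0>0$ are therefore monotone and stay between $x_0$ and $x^*$. Their limit is a fixed point, so it equals $x^*$. It remains to check these hypotheses for $T$ and $\Gamma^{-1}$.

*Theorem 2.* Since $\gamma_i\ge0$, the function $F_i$ is nonincreasing in $x$ and strictly increasing in $s$. Thus $H_i$ is nondecreasing. By (4), the ratio $t=H_i(x)/x$ satisfies

$$
x=\frac{A_i-B_it}{t+(t-\gamma_i)^+}.
$$

The right side is a continuous decreasing bijection from $(0,A_i/B_i)$ onto $(0,\infty)$, so $H_i(x)/x$ is continuous and strictly decreasing. It follows that $T$ is continuous and nondecreasing, and that

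$$
\frac{T(x)}{x}=\frac{H_2(H_1(x))}{H_1(x)}\cdot\frac{H_1(x)}{x}
$$

is strictly decreasing. By Lemma 3, $H_1(q_1^*)=q_2^*$ and $H_2(q_2^*)=q_1^*$, so this ratio equals $1$ at $q_1^*$. The hypotheses hold with $R=T$ and $x^*=q_1^*$. ∎

*Theorem 3.* By Appendix B, $\Gamma(\theta)=\theta P(\theta)$ is continuous and strictly increasing, with limits $0$ and $\infty$. It is therefore a bijection of $(0,\infty)$ with a continuous increasing inverse. Moreover, $\Gamma(\theta)<\theta$ for $\theta<\theta^*$ and $\Gamma(\theta)>\theta$ for $\theta>\theta^*$. Applying $\Gamma^{-1}$ to these inequalities shows that the hypotheses hold with $R=\Gamma^{-1}$ and $x^*=\theta^*$. ∎
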